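# A Quadratic Communication Barrier for Error Correcting Codes and Lossy Compression Using Perceptron Trees with Non-monotonic Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider codes built from tree-like perceptrons with $N$ Ising couplings, random Ising inputs and a fixed number of non-monotonic hidden units. Each hidden unit is treated as a processor of unlimited power that holds its own inputs, and we count the bits exchanged between units. For decoding we find an exact threshold rate $R_1$. Below it, a nonzero overlap with the message requires no communication. Above it, a nonzero overlap requires $\Omega(N^2)$ bits, the order of the whole codebook, so belief propagation with $b$-bit messages needs $\Omega(N/b)$ iterations. With several unbiased hidden units, $R_1=0$ for parity trees, and $R_1$ is below $0.85$ times capacity for committee trees on binary symmetric channels. For the same networks and an unbiased source, encoders exchanging $o(N^2)$ bits miss the rate distortion bound by a constant at every rate in $(0,1)$.

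**Keywords:** belief propagation, communication complexity, error correcting code, lossy compression, committee machine, parity machine

## 1. Introduction

Shannon's theorems give the best rates for channel coding and lossy compression, but not the effort needed to reach them. Statistical mechanics has supplied many code ensembles in which this effort can be studied. One family uses perceptrons with a mirror-symmetric transfer function. It was introduced by Hosaka et al. [1] and extended to tree-like networks by Cousseau et al. [2,3], whose replica calculations predict Shannon-optimal performance.

Mimura, Cousseau and Okada [4] tested belief propagation (BP) on these networks. On a channel of capacity about $0.4$, BP decoded the simple perceptron up to rate $0.25$ and committee trees of non-monotonic units up to rate $0.15$. It did not decode parity trees with several hidden units at all. Encoding also deteriorated when hidden units were added. The authors suspected the mirror symmetry, but left open the cause and the prospects of better algorithms.

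Lower bounds have since been proved for related models with restricted algorithms. Approximate message passing is optimal among first-order methods with a bounded number of iterations [5,6], and its weak recovery threshold is known for Gaussian multi-index models [7]. Low-degree polynomial and statistical query bounds are also available [8,9]. Closest to our approach are the communication and memory bounds of Dudeja and Hsu [10]. They distribute samples among machines, and for non-Gaussian component analysis and canonical correlation analysis they require a signal that vanishes with the dimension.

In this paper we divide the data as the tree does, by hidden unit. Computation within a unit and interaction between units are unrestricted, and the rate and noise level are constant. We prove that $o(N^2)$ bits of communication do not move the weak recovery threshold from its value without communication. To our knowledge, this is the first lower bound for these codes that allows arbitrary local computation. A reduction then carries the bound over to compression.

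Sections 2 and 3 define the networks and the coding problems. Section 4 describes the algorithms covered, Section 5 states the results, and Section 6 discusses their scope. The proofs are in Appendices A and B.

## 2. Structure of the networks

Fix $K$ and $k>0$, and let $n=N/K$. The coupling vector is $s=(s_1,\dots,s_K)$ with $s_l\in\{\pm1\}^n$. The codebook consists of independent uniform matrices $X_l\in\{\pm1\}^{M\times n}$ with rows $x_l^\mu$. On pattern $\mu$, hidden unit $l$ takes the value
$$\tau_l^\mu=f_k(x_l^\mu\cdot s_l/\sqrt n),\qquad f_k(u)=\begin{cases}1,&|u|\le k,\\-1,&|u|>k.\end{cases}$$
The output is $y^\mu(s)=F(\tau_1^\mu,\dots,\tau_K^\mu)$, where $F$ is any fixed Boolean function. Two cases were studied in [4].

(I) The parity tree with non-monotonic hidden units (PTH) has $F=\prod_l\tau_l$.

(II) The committee tree with non-monotonic hidden units (CTH) has $F=\operatorname{sgn}\sum_l\tau_l$, with $K$ odd.

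Throughout, $z,z_1,\dots,z_K$ are independent standard Gaussians. We write $\bar\tau=\mathbb Ef_k(z)$ and call the units *unbiased* if $\bar\tau=0$, that is, $k=0.67449\ldots$.

## 3. Frameworks

We let $N,M\to\infty$ with $N/M\to R>0$, and put $\alpha=\lim M/n=K/R$. Information is measured in nats, except that $h_2$ denotes binary entropy in bits.

### 3.1 Error correcting codes

A uniform message $s^0$ is encoded as $y(s^0)$. A binary asymmetric channel flips the two symbols with probabilities $p,r\in[0,1/2)$ and delivers $y$. The case $p=r$ is the binary symmetric channel (BSC).

In the limit, one pattern is described by $\tau_l=f_k(z_l)$ and the channel output $y$ for the input $F(\tau)$. We assume:

**(P)** For each $l$, all four values of $(\tau_l,y)$ have positive limiting probability.

This holds for every $F$ when $p,r>0$. For the PTH and CTH with $K>1$ it always holds.

Let $\mathcal C=I(\tau_1,\dots,\tau_K;y)/\ln2$. This is the channel capacity when $k$ gives $F(\tau)$ the optimal bias.

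### 3.2 Lossy compression

Here $y\in\{\pm1\}^M$ is independent of the codebook and has i.i.d. entries with $\Pr(y^\mu=1)=p_0$. The encoder chooses $\hat s$. Its distortion is the fraction of positions where $y(\hat s)$ and $y$ differ. For $0<R<h_2(p_0)$, the Shannon distortion $D_R\in(0,1/2)$ solves $h_2(D_R)=h_2(p_0)-R$.

## 4. Algorithms based on communication between hidden units

A *protocol of length $B$* has $K$ processors. Processor $l$ knows $X_l$ and $y$, and all share a random seed. They write $B$ bits on a public board, one at a time. The next writer is determined by $y$, the seed and the board. Each bit is an arbitrary function of what its writer knows. Finally, processor $l$ outputs $\hat s_l\in\{\pm1\}^n$.

The BP algorithms of [4] have this form. The update of block $l$ depends on another block only through that block's $M$ cavity fields and its self-overlap. If these numbers are represented by $b$ bits, an iteration costs $K(M+1)b$ bits.

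Initialization, inertia, damping and decimation within a block cost nothing. Even exhaustive search over the $2^n$ states of a block is free.

An algorithm that reads $X_1,\dots,X_K$ in this order, with $J$ passes and $S$ bits of memory, is also a protocol, of length $KJS$.

## 5. Limits of performance

### 5.1 Error correcting code case

For $0\le q\le1$, write $z_l=V+\sqrt{1-q}\,z$ with $V\sim\mathcal N(0,q)$ independent of $z$. Define
$$\Psi_l(q)=I(V;y),\qquad G(q)=\sup_{t\ge0}\Big[\frac{t(1+q)}2-\mathbb E\ln\cosh(t+\sqrt t\,z)\Big],$$
$$R_1=K\max_l\ \sup_{0<q\le1}\frac{\Psi_l(q)}{G(q)}.\tag{1}$$
This is the threshold of one unit that treats the others as noise. Since $G(1)=\ln2$, it is at least $KI(\tau_l;y)/\ln2$.

**Theorem 1.** *Assume (P) and $R>R_1$. For every $\zeta>0$ there are $\delta,c>0$ such that, for large $N$, every protocol of length at most $\delta N^2$ satisfies*
$$\Pr\Big(\max_l|\hat s_l\cdot s_l^0|\ge\zeta n\Big)\le e^{-cN}.$$

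**Theorem 2.** *Assume (P). The property $\liminf_N\max_l\mathbb E(\hat s_l\cdot s^0_l/n)^2>0$ is achieved by a protocol of length $0$ if $R<R_1$, and by one of length $MN$ if $R<\mathcal C$.*

Thus for $R_1<R<\mathcal C$, a nonzero overlap costs $\Theta(N^2)$ bits. At these rates BP needs $\Omega(N/b)$ iterations, and the streaming algorithms of Section 4 need $JS=\Omega(N^2)$.

#### 5.1.1 Parity tree (PTH)

**Proposition 3.** *For the PTH with $K\ge2$,*
$$R_1\le\frac{4K(1-p-r)^2\,\bar\tau^{2K-2}(1-\bar\tau^2)}{1-(\mathbb Ey)^2}.$$
*In particular, $R_1=0$ for unbiased units, even on the noiseless channel.*

The experiments of [4] used $K=3$, $p=0.1$ and $r=0.2$. The capacity-achieving bias gives $|\bar\tau|^3\approx0.0351$ and $|\mathbb Ey|\approx0.125$. Hence $R_1<0.062$, whereas $\mathcal C\approx0.398$. The vanishing overlap reported there at $R=0.25$ is therefore shared by every protocol of length $o(N^2)$.

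#### 5.1.2 Committee tree (CTH)

Let $\theta_K=2^{1-K}\binom{K-1}{(K-1)/2}$, and write $R_1(K)$ for the threshold of the CTH.

**Proposition 4.** *For unbiased units on a BSC and odd $K\ge3$,*
$$R_1(K)\le K\theta_K^2\,R_1(1)\le1.13\,K\theta_K^2\,\mathcal C<0.85\,\mathcal C.$$

The factor $K\theta_K^2$ equals $1$, $3/4$ and $45/64$ for $K=1,3,5$. This agrees qualitatively with [4], where performance on an asymmetric channel dropped from $K=1$ to $K=3$ and then hardly changed.

### 5.2 Lossy compression case

**Theorem 5.** *Let $0<R<h_2(p_0)$, and suppose that $R_1<R$ for the BSC with flip probability $D_R$. There are $\gamma,\delta,c>0$ such that, for large $N$, every encoding protocol of length at most $\delta N^2$ has distortion at most $D_R+\gamma$ with probability at most $e^{-cN}$.*

*For $p_0=1/2$ and unbiased units, the hypothesis holds at every $R\in(0,1)$, both for the PTH with $K\ge2$ and for the CTH with odd $K\ge3$.*

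No stability of the encoder under perturbations of its input is assumed.

## 6. Conclusion and discussion

For these networks, message passing between hidden units cannot raise the weak recovery threshold above (1) unless it transmits a constant fraction of the codebook's size.

The proof identifies the role of the mirror symmetry. A small bias in a unit's couplings has no first-order effect on its outputs. Hints received from other units therefore cannot be amplified and sent back. The argument does not cover the third network of [4], whose hidden units are sign functions. Indeed, for $K=2$ that network has $I(\tau_l;y)=0$, yet BP decoded it in the experiments.

The results have other limits. They bound communication rather than running time, and the constants $\delta$ and $\gamma$ are not explicit. Theorem 2 uses exponential-time computation and guarantees only a nonzero overlap. Theorem 5 proves a gap to the Shannon bound but does not determine its size.

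## Appendix A: Proofs for the error correcting code case

Constants $C,c>0$ do not depend on $n$, and all statements are for large $n$. The main step is Lemma 4. It says that a set of codebooks of measure $e^{-o(n^2)}$ cannot strongly favour a prescribed set of hidden outputs.

### A.1 One hidden unit

Fix $l$ and omit it from the notation. Let $U$ be the uniform law of $X$, and let $\tau(X,s)\in\{\pm1\}^M$ be the vector of hidden outputs. Let $P$ be the true law. Under $Q$, the variables $X$ and $y$ have the same marginals but are independent.

Put $L(\tau,y)=P(\tau|y)/P(\tau)$. By (P), this is a product of $M$ factors in $[1/C,C]$. For $S\subset\{\pm1\}^n$ and $T\subset\{\pm1\}^M$, define
$$Z(S)=2^{-n}\sum_{s\in S}L(\tau(X,s),y),\qquad Z_T=Z(\{s:\tau(X,s)\in T\}).$$
Then $Z=Z(\{\pm1\}^n)$ is the density $dP/dQ$ of $(X,y)$, and $Z(S)/Z$ is the posterior probability of $S$.

We use the following case of [11, Theorem 1]. Suppose that the signal and matrix are uniform Ising, and that binary labels are drawn from a fixed piecewise constant kernel $W(y\,|\,x\cdot s^0/\sqrt n)$. Then
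$$\frac1n\mathbb E\ln\Big[2^{-n}\sum_s\prod_\mu W(y^\mu|x^\mu\cdot s/\sqrt n)\Big]\to\sup_{0\le q\le1}\big[-\alpha H(y|V)-G(q)\big].$$
Our kernel depends on $n$ through the other units, but converges to a positive kernel. Replacing it by its limit changes $o(M)$ labels on average and each factor by $o(1)$. Therefore
$$\frac1n\mathbb E_P\ln Z\to\sup_{0\le q\le1}[\alpha\Psi(q)-G(q)].\tag{A1}$$
The limit is zero for $\alpha<\alpha_1:=\inf_{q>0}G(q)/\Psi(q)$, and positive for $\alpha>\alpha_1$. The condition $R>R_1$ means that $\alpha<\alpha_1$ for every unit.

Let $\pi_q(\tau|V)=\Pr(f_k(V+\sqrt{1-q}\,z)=\tau)$ and $\pi(\tau)=\pi_0(\tau|0)$. For $q\le1/2$, this function has bounded derivatives and satisfies $\partial_q\pi_q=-\frac12\partial_V^2\pi_q$. By mirror symmetry it is even in $V$. Hence
$$\frac{\pi_q(\tau|V)}{\pi(\tau)}=1+\frac12\mathbb E[z^2-1\,|\,f_k(z)=\tau]\,(V^2-q)+O(V^4+q^2).\tag{A2}$$
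Put $\kappa_y=\mathbb E[z_l^2-1|y]$ and $\kappa=\mathbb E\kappa_y^2$. Then (A2) gives $\Psi(q)=\kappa q^2/4+o(q^2)$.

The convex function $\mathbb E\ln\cosh(t+\sqrt tz)-t/2$ equals $t^2/4+O(t^3)$, and its derivative is $\frac12\mathbb E\tanh(t+\sqrt tz)\le t/2$. Thus $G(q)\ge q^2/4$, with asymptotic equality as $q\to0$. Consequently
$$\alpha<\alpha_1\quad\Longrightarrow\quad\alpha\kappa<1.\tag{A3}$$

We assume $\alpha<\alpha_1$ through Section A.5. The first lemma is the quiet planting argument of [12].

**Lemma 1.** *For every $a>0$, $P(Z>e^{an})$ is exponentially small in $n$. Events with exponentially small $Q$-probability have exponentially small $P$-probability.*

*Proof.* Given $s^0$, the rows $(x^\mu,y^\mu)$ are independent, and the law of $Z$ does not depend on $s^0$. Changing one row changes $\ln Z$ by at most $C$. The first claim follows from (A1) and McDiarmid's inequality. For the second, use $P(E)\le e^{an}Q(E)+P(Z>e^{an})$ with $a$ small. ∎

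### A.2 Caps have exponentially small weight

For a unit vector $v$, let $S_q(v)=\{s:(v\cdot s)^2\ge qn\}$.

**Lemma 2.** *For every $q>0$ there is $d>0$ such that $\max_vZ(S_q(v))\le e^{-dn}$, except with exponentially small $P$-probability.*

*Proof.* The two values of $\mathbb E[z_l^2-1|\tau_l]$ differ. So if $\kappa=0$, then $\tau_l$ and $y$ are independent in the limit. In that case $L=e^{o(n)}$ uniformly, and Hoeffding's inequality proves the claim.

Suppose $\kappa>0$, and let $v=v(X,y)$ be a maximizer. Add $M'=\lfloor an\rfloor$ rows, where $a>0$ and $\alpha+a<\alpha_1$. Consider the event
$$E:\quad\sum_{\mu\text{ new}}\kappa_{y^\mu}\big((x^\mu\cdot v)^2-1\big)\ge M'q\kappa/2.$$
Under $Q$, given the old rows, the summands are independent, centred and uniformly subexponential. By Bernstein's inequality and Lemma 1, $P(E)\le e^{-cn}$.

Under $P$, put $g=x\cdot s^0/\sqrt n$ for a new row $x$. Exchangeability of the variables $x_is_i^0$ gives
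$$\mathbb E\big[(x\cdot v)^2-1\,\big|\,g,v,s^0\big]=\frac{(v\cdot s^0)^2-1}{n-1}(g^2-1).$$
If $s^0\in S_q(v)$, each summand therefore has mean at least $q\kappa-o(1)$ and bounded variance. Then $E$ has conditional probability at least $1/2$. It follows that
$$\mathbb E_P[Z(S_q(v))/Z]=P(s^0\in S_q(v))\le2e^{-cn}.$$
Markov's inequality and the bound $Z\le e^{cn/4}$ from Lemma 1 finish the proof. ∎

### A.3 A local free energy bound

Set $\eta=1/(4K)$. Let $P_*$ denote the limiting single-pattern law. For $q\le1/2$, define
$$\psi_q(V,y)=\eta\ln\sum_{\tau=\pm1}P_*(\tau|y)\Big(\frac{\pi_q(\tau|V)}{\pi(\tau)}\Big)^{1/\eta},$$
$$H_q(u,y)=\min_V\Big[\psi_q(V,y)+\frac{(u-V)^2}{2(1-q)}\Big].$$
One of the two ratios is at least $1$, so $\psi$ and its derivatives are bounded. Write $\psi'=\partial_V\psi$. At a minimizer, $\lambda=(V-u)/(1-q)=-\psi'_q(V,y)$ is bounded. Thus $H$ is bounded and Lipschitz in $(u,q)$.

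For $m\in\mathbb R^n$ and $q=|m|^2/n$, put
$$\mathcal F(m)=\sum_\mu H_q(x^\mu\cdot m/\sqrt n,\,y^\mu)-|m|^2/2.$$

**Lemma 3.** *There is $q_0\in(0,1/4]$ such that, for every $\varepsilon>0$,*
$$\max\{\mathcal F(m):m\in[-1,1]^n,\ |m|^2\le q_0n\}\le\varepsilon n,$$
*except with exponentially small $P$-probability.*

*Proof.* First let $X$ be standard Gaussian and independent of $y$. By (A2) and evenness,
$$\psi_q=\tfrac12\kappa_y(V^2-q)+O(V^4+q^2),\qquad\psi_q'=\kappa_yV+O(|V|^3+q|V|).$$
Fix $q>0$. Let $g\in\mathbb R^M$ be an independent standard Gaussian vector, and put $V=\sqrt q\,g$. With probability tending to one,
$$\sum_\mu\psi_q(V_\mu,y^\mu)\le Cnq^2,\qquad\sum_\mu\psi'_q(V_\mu,y^\mu)^2\le nq(\alpha\kappa+Cq).$$

Take any $w$ with $|w-g|\le\sqrt n+2n^{1/4}$. In the definition of $H$, use the trial vector $V+t\sqrt q(w-g)$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$\sum_\mu H_q(\sqrt q\,w_\mu,y^\mu)\le\frac{nq}2\Big[(1-t)^2+2t\sqrt{\alpha\kappa}+Ct^2+C\sqrt q\Big]+o(n).$$
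By (A3), we can fix a small $t>0$ and then $q_0$ so that the bracket is at most $1$ for $q\le q_0$. Hence the closed set
$$\mathcal W=\Big\{w:\sum_\mu H_q(\sqrt q\,w_\mu,y^\mu)\ge nq/2+\varepsilon n\Big\}$$
satisfies $\operatorname{dist}(g,\mathcal W)\ge\sqrt n+2n^{1/4}$ with probability tending to one.

We now use Gordon's min–max comparison [13], as in the projection bound of Montanari and Zhou [14]. Let $h\in\mathbb R^n$ be standard Gaussian. For unit vectors $a,v$, compare the processes $a\cdot Xv+z$ and $a\cdot g+h\cdot v$. Their covariances differ by $(1-a\cdot a')(1-v\cdot v')$, which is nonnegative and vanishes when $v=v'$. Subtract $a\cdot w$, maximize over $a$, and minimize over $(v,w)$. Gordon's theorem gives
$$\Pr\Big(\min_{|v|=1}\operatorname{dist}(Xv,\mathcal W)+z\ge n^{1/4}\Big)\ge\Pr\big(\operatorname{dist}(g,\mathcal W)-|h|\ge n^{1/4}\big)\to1.$$
So, with probability tending to one, $\mathcal F\le\varepsilon n$ on the sphere $|m|^2=nq$.

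The function $\mathcal F$ is $C(\|X\|+\sqrt n)$-Lipschitz and bounded by $Cn$. A finite grid of radii therefore shows that the maximum in the lemma has expectation at most $o(n)$ for Gaussian $X$.

To pass to Ising entries we use Lindeberg's method [15]. Round $m$ towards zero on a grid of mesh $\gamma$, which has $e^{O_\gamma(n)}$ points. Smooth $H$ in $u$ with uniform error $\gamma$. Replace the maximum by $\beta^{-1}\ln\sum_me^{\beta\mathcal F(m)}$, with $\beta=\beta(\gamma)$ large. For either law of $X$, these steps change the expectation by at most $C\gamma n$.

Since $|m_i|\le1$, the third derivative of the resulting function in any entry of $X$ is $O_\gamma(n^{-3/2})$. Replacing all $Mn$ entries thus costs $O_\gamma(\sqrt n)$. As $\gamma$ is arbitrary, the maximum has $Q$-expectation at most $o(n)$.

One row changes the maximum by at most $C$. McDiarmid's inequality and Lemma 1 complete the proof. ∎

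### A.4 A deviation bound at scale $n^2$

Take $d$ from Lemma 2 at level $\min(q_0/2,\zeta^2)$, small enough to serve all units. Put $\varepsilon=\eta d/30$. Call $(X,y)$ *good* if the bounds of Lemmas 2 and 3 hold and $\|X\|\le C\sqrt n$. For large $C$, goodness fails with exponentially small $P$-probability.

**Lemma 4.** *There is $\delta>0$ such that, for every $y$ and every $T\subset\{\pm1\}^M$,*
$$U\Big\{X:(X,y)\text{ is good and }Z_T>e^{-dn/2}+e^{7\varepsilon n}P(T|y)^{1-\eta}\Big\}\le e^{-\delta n^2}.$$

The proof develops an idea of Subag [16]: free energy carried by many nearly orthogonal states concentrates unusually well. The tilt in Step 1 is related to the decompositions of Eldan [17].

*Proof.* Call the set $A$, and suppose that $U(A)>e^{-\delta n^2}$. We choose $\delta$ last. All estimates are uniform in $y$ and $T$.

*Step 1: a measure with bounded covariance.* For $X\in A$, let $\nu$ be the posterior conditioned on $\tau(X,s)\in T$. Choose $h\in\mathbb R^n$ to maximize
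$$\ln\mathbb E_\nu e^{h\cdot s}-|h|^2/(2\varepsilon),$$
and let $\nu_X(s)\propto e^{h\cdot s}\nu(s)$. The first- and second-order conditions show that $\nu_X$ has mean $m_X=h/\varepsilon\in[-1,1]^n$ and covariance at most $\varepsilon^{-1}I$.

Comparison with $h=0$ gives $\mathbb E_\nu e^{h\cdot s}\ge1$. Also $h\cdot s\le\varepsilon n$, so $\nu_X\le e^{\varepsilon n}\nu$. Thus
$$\nu_X(S)\ge\tfrac12\quad\Longrightarrow\quad Z(S)\ge\tfrac12e^{-\varepsilon n}Z_T.\tag{A4}$$

Under $\nu_X$, the variable $s\cdot m_X$ has mean $|m_X|^2$ and variance at most $n/\varepsilon$. If $|m_X|^2>q_0n$, the cap $S_{q_0/2}(m_X/|m_X|)$ has $\nu_X$-mass at least $1/2$. By (A4) its weight exceeds $e^{-dn}$, contradicting goodness. Hence $|m_X|^2\le q_0n$.

Put $u_X=Xm_X/\sqrt n$. The pairs $(m_X,u_X)$ lie in $e^{O(n\ln n)}$ cubes of side $1/n$. So some $A'\subset A$ with $U(A')>e^{-2\delta n^2}$ has all its pairs in one cube. Fix the pair $(m,u)$ of one member of $A'$, and put $q=|m|^2/n$. By goodness,
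$$\sum_\mu H_q(u_\mu,y^\mu)\le nq/2+\varepsilon n.\tag{A5}$$

The band $\mathcal B=\{s:|s\cdot m-nq|\le n^{2/3}\}$ has $\nu_X$-mass $1-o(1)$ for each $X\in A'$. Chernoff's bound gives $2^{-n}|\mathcal B|\le e^{-nq/2+o(n)}$.

*Step 2: a first moment for a fresh codebook.* Let $T^+$ be the Hamming neighbourhood of $T$ of radius $\gamma M$. By (P), we can choose $\gamma>0$ so small that:

- $P(T^+|y)\le e^{\varepsilon n}P(T|y)$;
- changing $\gamma M$ entries of $\tau$ changes $\ln L$ by at most $\varepsilon n$.

Let $V_\mu$ attain the minimum in $H_q(u_\mu,y^\mu)$, and put $\lambda_\mu=(V_\mu-u_\mu)/(1-q)$. For a matrix $X'$ and $s\in\mathcal B$, write $\xi=X'(s-m)/\sqrt n$ and $\tau'=f_k(u+\xi)$. Define
$$Y(X')=2^{-n}\sum_{s\in\mathcal B}L(\tau',y)\,e^{\lambda\cdot\xi}\,\mathbf 1\{\tau'\in T^+\}.$$

Under $U$, the $\xi_\mu$ are independent and uniformly subgaussian. They have variance $1-q+o(1)$ and coefficients at most $2/\sqrt n$. The Berry–Esseen theorem therefore gives, uniformly,
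$$\mathbb E\big[e^{\lambda_\mu\xi_\mu}\mathbf 1\{\tau'_\mu=\tau\}\big]=e^{\lambda_\mu^2(1-q)/2}\pi_q(\tau|V_\mu)+o(1).$$
Let $b_\mu(\tau)$ be the left side divided by $P(\tau^\mu=\tau)$. By Hölder's inequality, the expectation of one summand of $Y$ is
$$\sum_{\tau\in T^+}P(\tau|y)\prod_\mu b_\mu(\tau^\mu)\le P(T^+|y)^{1-\eta}\exp\Big(\sum_\mu H_q(u_\mu,y^\mu)+o(n)\Big).$$
With (A5) and the size of $\mathcal B$, this gives $\mathbb EY\le e^{2\varepsilon n+o(n)}P(T|y)^{1-\eta}$.

Call $\mu$ *marginal* if $u_\mu+\xi_\mu$ is within $\gamma'$ of $k$ or $-k$. For fixed $s\in\mathcal B$, more than $\gamma M/2$ indices are marginal with probability at most $2^M(C\gamma')^{\gamma M/2}$. Choose $\gamma'>0$ to make this at most $4^{-n}$.

By Markov's inequality and a union bound, there is a set $\mathcal D$ with $U(\mathcal D)\ge1/2$ on which
$$Y(X')\le e^{3\varepsilon n}P(T|y)^{1-\eta}\tag{A6}$$
and every $s\in\mathcal B$ has at most $\gamma M/2$ marginal indices.

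*Step 3: moving to a nearby codebook.* Apply McDiarmid's inequality to the Hamming distance from $\mathcal D$, a function of $Mn$ independent bits. Since $U(A')>e^{-2\delta n^2}$, there are $X\in A'$ and $X'\in\mathcal D$ with
$$\|X-X'\|_F^2\le C\sqrt\delta\,n^2.$$

Draw $s$ from $\nu_X$. The difference between the two field vectors is
$$\Delta=u+\xi-\frac{Xs}{\sqrt n}=\frac{(X'-X)(s-m_X)}{\sqrt n}+\Big[u-u_X+\frac{X'(m_X-m)}{\sqrt n}\Big].$$
The bracket has norm $O(1)$. The covariance bound gives $\mathbb E|\Delta|^2\le C\sqrt\delta\,n/\varepsilon$. Moreover,
$$\lambda\cdot\xi=\lambda\cdot\Delta+\lambda\cdot X(s-m_X)/\sqrt n+O(1).$$
The middle term has mean zero and variance at most $\|X\|^2|\lambda|^2/(\varepsilon n)=O(n)$.

For small $\delta$, there is consequently a subset $S$ of the support of $\nu_X$, of mass at least $1/2$, on which
$$s\in\mathcal B,\qquad|\Delta|^2\le\gamma'^2\gamma M/2,\qquad\lambda\cdot\xi\ge-\varepsilon n.$$
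For $s\in S$, the vectors $\tau'$ and $\tau(X,s)$ differ only at marginal indices or where $|\Delta_\mu|>\gamma'$. There are at most $\gamma M$ such indices. Hence $\tau'\in T^+$, and (A4) gives
$$Y(X')\ge e^{-2\varepsilon n}Z(S)\ge\tfrac12e^{-3\varepsilon n}Z_T.$$
With (A6), we obtain $Z_T\le2e^{6\varepsilon n}P(T|y)^{1-\eta}$. This contradicts $X\in A$. ∎

### A.5 Proof of Theorem 1

Restore the index $l$. Take $\delta$ from Lemma 4 for all units, and let $B\le\delta n^2/2$. It suffices to treat each value of the seed. Condition on $y$, and let $\mathcal G_l$ be the set of $X_l$ for which $(X_l,y)$ is good.

The codebooks producing a given prefix $\omega$ of the board form a product $A_1(\omega)\times\dots\times A_K(\omega)$. Writing a bit changes only the writer's factor. The weights $U(\omega)=\prod_lU(A_l(\omega))$ sum to one over prefixes of each length.

Call $\omega$ *thin* if some factor has measure below $e^{-\delta n^2/2}$. Given $y$, the codebook has density at most $1/P(y)\le e^{CM}$ relative to the uniform law. The probability of meeting a thin prefix is thus at most
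$$2^{B+1}e^{CM-\delta n^2/2}\le e^{-cn^2}.$$

For the other prefixes, define
$$a_l(\omega,\tau_l)=\frac{P(X_l\in A_l(\omega)\cap\mathcal G_l\mid\tau_l)}{U(A_l(\omega))}.$$
Given $y$ and $\tau=(\tau_1,\dots,\tau_K)$, the pairs $(X_l,s_l^0)$ are independent, and the law of each depends only on $\tau_l$. Therefore
$$P(\omega,\tau,\text{all units good}\mid y)=U(\omega)\,P(\tau|y)\prod_la_l(\omega,\tau_l).\tag{A7}$$

*Large values of one factor have small weight.* Let $T=\{\tau_l:a_l(\omega,\tau_l)>e^{\eta dn}\}$, and put
$$\Gamma=\sum_{\tau_l\in T}P(\tau_l|y)\,a_l(\omega,\tau_l)=\mathbb E_U\big[\mathbf 1_{\mathcal G_l}Z_T\,\big|\,X_l\in A_l(\omega)\big].$$
By definition of $T$, we have $P(T|y)\le e^{-\eta dn}\Gamma$. The exceptional set of Lemma 4 contributes at most $e^{CM-\delta n^2/2}$ to $\Gamma$. Hence
$$\Gamma\le2e^{-dn/2}+e^{7\varepsilon n}\big(e^{-\eta dn}\Gamma\big)^{1-\eta}.$$
If $\Gamma\ge4e^{-dn/2}$, this implies
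$$\Gamma^\eta\le2e^{(7\varepsilon-(1-\eta)\eta d)n}\le2e^{-31\eta dn/60},$$
which contradicts $\Gamma^\eta\ge e^{-\eta dn/2}$. Thus $\Gamma<4e^{-dn/2}$.

*No factor becomes large.* Initially every $a_l$ is at most $1$. Consider the first prefix at which some $a_l(\omega,\tau_l)$ exceeds $e^{\eta dn}$. The other factors did not change at that step, so their product is at most $e^{K\eta dn}=e^{dn/4}$.

By (A7), this happens at a given $\omega$, with all units good, with probability at most $U(\omega)e^{dn/4}\Gamma$. Summing over prefixes that are not thin gives at most $4Be^{-dn/4}$.

*The output has small overlap.* It remains to treat final boards that are not thin and at which every factor is at most $e^{\eta dn}$. Given $y$ and $\omega$, the vector $v=\hat s_l/\sqrt n$ depends only on $X_l$. Bound the factors with $j\ne l$ as before. The probability of such an $\omega$, with all units good and $|\hat s_l\cdot s_l^0|\ge\zeta n$, is at most
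$$e^{dn/4}\,U(\omega)\,\mathbb E_U\big[\mathbf 1_{\mathcal G_l}Z(S_{\zeta^2}(v))\,\big|\,X_l\in A_l(\omega)\big]\le e^{-3dn/4}U(\omega).$$

Sum over $\omega$ and $l$, average over $y$, and add the probability that some unit is not good. Every contribution is exponentially small. Renaming $\delta/(2K^2)$ as $\delta$ proves the theorem. ∎

### A.6 Proof of Theorem 2

Let $\rho(q)$ be the correlation coefficient of $f_k$ at two standard Gaussians of correlation $q$. Since $f_k$ is even, its Hermite expansion gives
$$\rho(q)=\sum_{j=2,4,\dots}w_jq^j,\qquad w_j\ge0,\qquad\sum_jw_j=1.$$
In particular, $0\le\rho(q)\le q^2$. By the bivariate central limit theorem, the outputs of one unit with couplings $s$ and $s'$ have correlation $\rho(s\cdot s'/n)+o(1)$, uniformly in $s,s'$.

Suppose $R<R_1$. For some unit, (A1) gives $D(P\|Q)=\mathbb E_P\ln Z\ge cn$. Expand this divergence row by row, and bound each conditional divergence by the corresponding $\chi^2$-divergence.

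The one-row likelihood ratio is a bounded affine function of the hidden output. Each term is therefore at most $C\,\mathbb E(s\cdot s'/n)^2+o(1)$, where $s,s'$ are independent posterior samples given the earlier rows.

The quantity $\mathbb E(s\cdot s')^2=\mathbb E\|\mathbb E[ss^{\mathsf T}|\text{data}]\|_F^2$ increases with the data. With all rows included, it equals $\mathbb E(\hat s\cdot s^0)^2$ for a posterior sample $\hat s$. This expectation is thus at least $cn^2$. The processor can draw $\hat s$ without communication.

Suppose $R<\mathcal C$. Write the whole codebook on the board and sample from the full posterior. The relevant divergence is now
$$I(X_1,\dots,X_K;y)\ge M(\mathcal C\ln2-o(1))-N\ln2\ge cn.$$
Expand the one-row likelihood ratio in products of standardized hidden outputs. This bounds each $\chi^2$-divergence by $C\sum_l\mathbb E(s_l\cdot s_l'/n)^2+o(1)$, and the same argument applies. ∎

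### A.7 Parity tree: proof of Proposition 3

Let $\chi$ be the correlation coefficient of $\tau_l$ and $y$. Bounding mutual information by $\chi^2$-divergence gives $\Psi_l(q)\le\chi^2\rho(q)\le\chi^2q^2$. Since $G(q)\ge q^2/4$, we get $R_1\le4K\chi^2$.

For the PTH, $\mathbb E[y|\tau_l]$ is affine in $\tau_l$ with slope $(1-p-r)\bar\tau^{K-1}$. Substituting the resulting value of $\chi^2$ gives the bound. ∎

### A.8 Committee tree: proof of Proposition 4

Put $\theta=1-2p$. The channel from $\tau_l$ to $y$ is symmetric with correlation $\theta\theta_K$. Hence
$$\Psi_l(q)=\mathbb E\,j\big(\theta\theta_K\mathbb E[\tau_l|V]\big),\qquad j(x)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)},$$
and $j(\theta)=\mathcal C\ln2$. For $|t|\le1$ we have $j(tx)\le t^2j(x)$. Using this twice gives
$$R_1(K)\le K\theta_K^2R_1(1),\qquad R_1(1)\le\mathcal C\ln2\,\sup_q\frac{\rho(q)}{G(q)}.$$
Passing from $K$ to $K+2$ multiplies $K\theta_K^2$ by $K(K+2)/(K+1)^2<1$. So $K\theta_K^2\le3/4$ for $K\ge3$. Since $1.63\ln2<1.13$, it remains to prove $\rho\le1.63\,G$.

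For unbiased units, $w_j=16\varphi(k)^2\mathrm{He}_{j-1}(k)^2/j!$, where $\varphi$ is the Gaussian density. Evaluating $w_2,w_4,w_6$ and assigning the remaining weight to $q^8$ gives
$$\rho(q)\le\bar\rho(q):=0.368q^2+0.199q^4+0.116q^6+0.319q^8.$$

Write $G(q)=\sup_t[i(t)-t(1-q)/2]$, where $i(t)=t-\mathbb E\ln\cosh(t+\sqrt tz)$. Since $\operatorname{sech}x\ge e^{-x^2/2}$,
$$2i'(t)=e^{-t/2}\,\mathbb E\operatorname{sech}(\sqrt tz)\ge\frac{e^{-t/2}}{\sqrt{1+t}}\ge e^{-t}.$$

The last bound, with $t=-\ln(1-q)$, gives $G(q)\ge q^2/4+q^3/12$. The function $\bar\rho(q)/q^2$ is convex, and it is below $1.63(1/4+q/12)$ at $q=0$ and $q=0.55$. This settles $[0,0.55]$.

The middle bound gives $i(t)\ge\sqrt e\int_1^{\sqrt{1+t}}e^{-x^2/2}dx$. Three choices of $t$ give the following lower bounds on $G$.

| Interval | $t$ | Lower bound on $G$ | Its endpoint values | $\bar\rho$ at the endpoints, at most |
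|---|---|---|---|---|
| $[0.55,0.8]$ | $1.25$ | $0.379-0.625(1-q)$ | $0.09775,\ 0.254$ | $0.136,\ 0.401$ |
| $[0.8,0.94]$ | $3$ | $0.561-1.5(1-q)$ | $0.261,\ 0.471$ | $0.401,\ 0.756$ |
| $[0.94,1]$ | $5.25$ | $0.630-2.625(1-q)$ | $0.4725,\ 0.630$ | $0.756,\ 1.002$ |

At every endpoint the ratio is below $1.63$. Convexity of $\bar\rho$ extends the inequality to each interval. ∎

## Appendix B: Proof for the lossy compression case

We show that a nearly optimal encoder would guess a transmitted message more often than Theorem 1 allows.

Let $W$ be the BSC with flip probability $D_R$, which satisfies (P). Run the encoding protocol as a decoder for this channel. If $P_{\rm src}$ is the law of the source, then
$$\Pr\nolimits_{\rm channel}(\hat s=s^0)=2^{-N}\,\mathbb E_{\rm src}\Big[\frac{W(y\,|\,y(\hat s))}{P_{\rm src}(y)}\Big].\tag{B1}$$
The expectation is over the codebook, the seed and an independent source word $y$. By Theorem 1 with $\zeta=1$, the left side is at most $e^{-cN}$.

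Let $E$ be the event that the distortion is at most $D_R+\gamma$ and that $P_{\rm src}(y)\le2^{-M(h_2(p_0)-\gamma)}$. On $E$, the ratio in (B1) is at least
$$2^{M(h_2(p_0)-h_2(D_R)-C\gamma)}=2^{N-C\gamma M+o(N)}.$$
Therefore $\Pr_{\rm src}(E)\le e^{-cN}2^{C\gamma M+o(N)}$. The constant $c$ does not depend on $\gamma$, so this is exponentially small for small $\gamma$. The condition on $P_{\rm src}(y)$ fails with exponentially small probability, by Hoeffding's inequality. This proves the first claim of Theorem 5.

For $p_0=1/2$ and unbiased units, both networks have unbiased limiting output, so $\mathcal C=1-h_2(D_R)=R$. Propositions 3 and 4 give $R_1=0$ for the PTH and $R_1<0.85R$ for the CTH. ∎

## References

1. T. Hosaka, Y. Kabashima and H. Nishimori, Phys. Rev. E **66** (2002) 066126.
2. F. Cousseau, K. Mimura, T. Omori and M. Okada, Phys. Rev. E **78** (2008) 021124.
3. F. Cousseau, K. Mimura and M. Okada, Phys. Rev. E **81** (2010) 021104.
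4. K. Mimura, F. Cousseau and M. Okada, *Belief propagation for error correcting codes and lossy compression using multilayer perceptrons*, arXiv:1102.1497.
5. M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, arXiv:2002.12903.
6. A. Montanari and Y. Wu, *Statistically optimal first order algorithms: a proof via orthogonalization*, arXiv:2201.05101.
7. E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro and F. Krzakala, *Fundamental computational limits of weak learnability in high-dimensional multi-index models*, arXiv:2405.15480.
8. A. Damian, J. D. Lee and J. Bruna, *The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models*, arXiv:2506.05500.
9. H. Latourelle-Vigeant and T. Misiakiewicz, *Statistical-computational trade-offs in learning multi-index models via harmonic analysis*, arXiv:2602.09959.
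10. R. Dudeja and D. Hsu, *Statistical-computational trade-offs in tensor PCA and related problems via communication complexity*, arXiv:2204.07526.
11. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, Proc. Natl. Acad. Sci. USA **116** (2019) 5451; arXiv:1708.03395.
12. D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proc. FOCS (2008).
13. Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985) 265.
14. A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks*, arXiv:2206.06526.
15. S. Chatterjee, *A generalization of the Lindeberg principle*, Ann. Probab. **34** (2006) 2061.
16. E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.
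17. R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Relat. Fields **176** (2020) 737.
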